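# Which linear programs can the two-step matrix splitting method solve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step matrix splitting (TMS) method of Li and Wu is intended for mixed linear complementarity problems whose leading block may be singular, but each of their convergence conditions forces this block to be nonsingular. We study the optimality system of a linear program, where both diagonal blocks vanish and the simplest splitting gives the nonconvergent Arrow–Hurwicz iteration. For an indecomposable constraint matrix of full row rank, we construct splittings that depend only on this matrix and make the TMS method converge stably and R-linearly from every initial vector. They work for every solvable linear program, degenerate or not, except those with a constant objective and a strictly positive feasible point. For these exceptions no splitting at all is stably convergent. No extrapolation, averaging or regularization is used.

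*Keywords:* Mixed linear complementarity problem; two-step matrix splitting method; linear programming; Arrow–Hurwicz method; convergence

*AMS classification:* 65F10, 90C33, 90C05

## 1 Introduction

Given matrices $A,B,C,D$ and vectors $a,b$, the mixed linear complementarity problem MLCP$(A,B,C,D,a,b)$ asks for $x\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$Ax+By+a=0,\qquad w=b+Cx+Dy\ge0,\qquad y\ge0,\qquad w^Ty=0, \tag{1.1}$$

see [2]. Building on the modulus-based method in [3], Li and Wu [1] introduced the TMS method

$$\begin{cases}(\Omega+F_1)y^{k+1}=G_1y^k-Cx^k+|(D-\Omega)y^k+Cx^k+b|-b,\\ F_2x^{k+1}=G_2x^k-By^{k+1}-a.\end{cases} \tag{1.2}$$

Here $D=F_1-G_1$, $A=F_2-G_2$, the matrix $\Omega$ is positive diagonal, and $\Omega+F_1$ and $F_2$ are nonsingular.

One reason given in [1] for using (1.2) is that $x$ cannot be eliminated when $A$ is singular. However, each of the three convergence theorems in [1] implies that $F_2^{-1}G_2$ has spectral radius below one, so that $A=F_2(I-F_2^{-1}G_2)$ is nonsingular. We consider the opposite extreme, $A=0$, $D=0$ and $C=-B^T$. Then (1.1) is the optimality system of the dual pair

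$$\min\{b^Ty: By+a=0,\ y\ge0\},\qquad \max\{-a^Tx: B^Tx\le b\}. \tag{1.3}$$

Can the TMS method solve (1.3)?

Earlier work suggests that it cannot. With $F_1=\Omega=I$ and $F_2$ a multiple of $I$, it is the Arrow–Hurwicz method [4], also called alternating gradient descent-ascent. This method can fail for arbitrarily small constant steps [5, 6], and it cycles on unconstrained bilinear problems [7]. For matrix games its averages converge at the rate $O(1/k)$, while its iterates need not converge [8, 9]. Convergence of the iterates is known under strong convexity in one variable [5] and, locally and generically, under partial curvature [10]. A linear program has no curvature. The usual remedy is to add an extrapolation step [12, 13], which gives linear convergence for (1.3), see the survey [14]. The iteration (1.2) has no such step.

We show that the answer is nevertheless positive, because (1.2) allows a *nondiagonal* splitting of the zero matrix $D$. The variables that vanish at the solution then take part in the oscillation and damp it. Suppose that $B$ has full row rank and is indecomposable. We obtain a single splitting, independent of $a$ and $b$, that is stably convergent on every solvable program (1.3) for which any splitting is. These are all solvable programs except those with a constant objective and a strictly positive feasible point (Theorem 3.3). Stable convergence means global convergence together with Lyapunov stability of the solutions.

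Several tools are borrowed. The energy in Lemma 3.1 is a weighted form of the one in [7, 8]. Lemmas 3.2–3.4 use multipliers of the kind introduced by Zames and Falb [15] and by Willems and Brockett [16], and applied to optimization algorithms in [17]. Holding and Lestas [11] reduced the limiting behavior of continuous saddle point dynamics to a linear system on a face. The idea that a little damping generically reaches all modes appears in Wang and Chizat [10]. There the damping comes from the problem, whereas here it is created by the splitting.

Section 2 gives an obstruction to convergence and then describes the splitting. Section 3 contains the convergence analysis, Section 4 works out examples, and Section 5 concludes.

## 2 A splitting for linear programs

From now on $B\in\mathbb R^{n\times m}$ has rank $n\ge1$, and (1.3) is solvable. Put $z=(x,y)$ and $K=2(\Omega+F_1)^{-1}$. Since $s+t-|s-t|=2\min(s,t)$, the iteration (1.2) becomes

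$$\begin{cases}y^{k+1}=y^k-K\min(\Omega y^k,w^k),\qquad w^k=b-B^Tx^k,\\ x^{k+1}=x^k-F_2^{-1}(By^{k+1}+a).\end{cases} \tag{2.1}$$

Its fixed points are exactly the solutions of (1.1). We call it *stably convergent* if it converges from every initial vector and every solution is a Lyapunov stable fixed point.

**Lemma 2.1** [18] *There is a strictly complementary solution, that is, one with $y^*+w^*>0$. The sets $\beta=\{i:y_i^*>0\}$ and $\nu=\{i:w_i^*>0\}$ are the same for all such solutions.*

We write $B_\beta$ for the columns of $B$ indexed by $\beta$, and regard empty matrices as zero. Let $L$ be the range of $B^T$ and $P$ the orthogonal projector onto $L$. We call (1.3) *flat* if $\nu=\emptyset$. Equivalently, $b\in L$ and $By+a=0$ has a solution $y>0$. In other words, there is a strictly positive feasible point and the objective is constant on the feasible set.

**Theorem 2.1** *If $B_\beta\ne0$ and $K_{\nu\beta}=0$, then (2.1) is not stably convergent. In particular:*

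*(i) if (1.3) is flat, then no choice of $\Omega,F_1,F_2$ is stably convergent;*

*(ii) if $a\ne0$, then no choice with diagonal $F_1$ is stably convergent.*

**Proof.** Near a strictly complementary solution, $\min(\Omega y,w)$ equals $w$ on $\beta$ and $\Omega y$ on $\nu$. As $K_{\nu\beta}=0$, the condition $y_\nu=0$ is preserved there. Under this condition, $u=y_\beta-y_\beta^*$ and $v=x-x^*$ obey

$$u^+=u+K_{\beta\beta}B_\beta^Tv,\qquad v^+=v-F_2^{-1}B_\beta u^+.$$

This linear map is a product of two shears, so its determinant is one. Stable convergence would make its powers converge. A matrix with convergent powers and determinant one is the identity, which contradicts $B_\beta\neq0$.

In (i), $B_\beta=B$ and $K_{\nu\beta}$ is empty. In (ii), $B_\beta y_\beta^*=-a\ne0$ and $K$ is diagonal. $\square$

Thus $K$ must couple $\beta$ to $\nu$, although these sets are unknown. We build the coupling from $B$ alone. Below, $\preceq$ denotes the semidefinite order.

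**Method 2.1** Let $0\le\tau<1$ and $\Omega=I$. Choose a symmetric positive definite $F_2$ and a symmetric $F_1$ with

$$\tau I\preceq F_1\preceq I,\qquad \ker(F_1-\tau I)=L. \tag{2.2}$$

Run (2.1) from an arbitrary $z^0\in\mathbb R^{n+m}$.

Note that $I\preceq K\preceq 2I$. The simplest choice is

$$F_1=I-(1-\tau)P,\qquad K=I+\theta P,\qquad \theta=\frac{1-\tau}{1+\tau}. \tag{2.3}$$

One may also take $K=(1+\theta)I-UU^T$, where the columns of $U$ span $\ker B$ and $\|U\|^2\le\theta$. Throughout, we put

$$H=B^TF_2^{-1}B,\qquad h=\|H\|.$$

We call $F_2$ *nonresonant* if the following holds for every partition $(\beta,\nu)$ of $\{1,\dots,m\}$ with $P_{\nu\beta}\ne0$: there is no nonzero $e\in L$ such that $e_\nu=0$ and $e_\beta$ is an eigenvector of $H_{\beta\beta}$. This property does not involve $a$ or $b$. It is preserved by positive scaling of $F_2$, so it is compatible with any upper bound on $h$.

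**Lemma 2.2** *Almost every symmetric positive definite $F_2$ is nonresonant.*

**Proof.** Fix a partition with $P_{\nu\beta}\ne0$, and put

$$L_\beta=\{e_\beta:e\in L\},\qquad L_\beta^0=\{e_\beta:e\in L,\ e_\nu=0\}.$$

If these spaces were equal, the coordinate projector onto $\beta$ would leave $L$ invariant and hence commute with $P$, which is excluded. So some nonzero $v\in L_\beta$ is orthogonal to $L_\beta^0$.

Every symmetric operator on $L_\beta$ has the form $B_\beta^TXB_\beta$ with $X$ symmetric, and $v$ is a cyclic vector for some such operator. Hence, with $l=\dim L_\beta$, the Gram determinant of $v,H_{\beta\beta}v,\dots,H_{\beta\beta}^{l-1}v$ is a nonzero polynomial in $X=F_2^{-1}$. Outside its zero set these vectors span $L_\beta$. An eigenvector in $L^0_\beta$ would be orthogonal to all of them, which is impossible. Since there are finitely many partitions, the lemma follows. $\square$

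## 3 Convergence analysis

We first fix notation for Method 2.1. Let $z^*$ be any solution, and put

$$r^k=\min(y^k,w^k),\qquad p^k=y^k-r^k,\qquad q^k=w^k-r^k.$$

Then $p^k,q^k\ge0$ and $\langle p^k,q^k\rangle=0$. The errors $e^k=y^k-y^*$ and $f^k=w^k-w^*\in L$ satisfy

$$e^{k+1}=e^k-Kr^k,\qquad f^{k+1}=f^k+He^{k+1}. \tag{3.1}$$

For $g^k=e^k-r^k=p^k-y^*$ and $\ell^k=f^k-r^k=q^k-w^*$ we have

$$\langle\ell^k,g^j\rangle=\langle q^k,p^j\rangle-\langle y^*,q^k\rangle-\langle w^*,p^j\rangle. \tag{3.2}$$

In particular,

$$\gamma_k:=-\langle\ell^k,g^k\rangle=\langle y^*,q^k\rangle+\langle w^*,p^k\rangle\ge0.$$

For $f\in L$ let $\|f\|_\dagger^2=\langle f,H^\dagger f\rangle$, where $H^\dagger$ is the pseudoinverse. Then $\|f\|\le\sqrt h\|f\|_\dagger$ and $\|He\|_\dagger\le\sqrt h\|e\|$. Let $\|z\|_*^2=x^TF_2x+\|y\|^2$. Since $BH^\dagger B^T=F_2$,

$$R_k^2:=\|z^k-z^*\|_*^2=\|e^k\|^2+\|f^k\|_\dagger^2.$$

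The main step is the estimate

$$\sup_{k\ge0}R_k^2+\sum_{k\ge0}\gamma_k\le c_0R_0^2, \tag{3.3}$$

with $c_0$ independent of $z^0$ and $z^*$. For $\tau=0$ it follows from an energy identity.

**Lemma 3.1** *If $\tau=0$ and $h<2$, then (3.3) holds with $c_0$ depending only on $h$.*

**Proof.** Let $V_k=\langle e^k,K^{-1}e^k\rangle+\|f^k\|_\dagger^2-\langle e^k,f^k\rangle$. We have $\frac12I\preceq K^{-1}\preceq I$ and

$$|\langle e,f\rangle|\le\sqrt{h/2}\,\big(\tfrac12\|e\|^2+\|f\|_\dagger^2\big).$$

So $V_k$ lies between two positive multiples of $R_k^2$. By (3.1),

$$V_{k+1}-V_k=\langle e^k+e^{k+1},\ell^k\rangle,\qquad e^k+e^{k+1}=2g^k+F_1Kr^k.$$

As $F_1f^k=0$, this gives

$$V_{k+1}-V_k=-2\gamma_k-\langle r^k,F_1Kr^k\rangle\le-2\gamma_k.$$

Summing over $k$ proves (3.3). $\square$

The choice $\tau=0$ will leave an oscillation of period two when the dual solution is not unique. To treat $\tau>0$, we also use (3.2) with $j\ne k$.

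We identify a real sequence $(Z_j)_{j\in\mathbb Z}$ with the function $Z=\sum_jZ_j\zeta^j$ of $\zeta=\exp(\mathrm i\omega)$, $|\omega|\le\pi$. Put

$$|Z|_1=\sum_j(1+|j|)|Z_j|,\qquad \sigma=|\zeta-1|^2=2-2\cos\omega,$$

$$\varphi[Z]=\tau\sigma\operatorname{Re}Z+2\sin\omega\operatorname{Im}Z,\qquad Z^0=1+\tfrac\tau2-\tfrac\tau2\zeta.$$

All constants in $O(\cdot)$ below are absolute.

**Lemma 3.2** *For each $\eta\in(0,\frac14]$ there is $\omega_0\in(0,1)$ such that, for every $\tau\in[0,1)$, some real sequence $Z$ satisfies*

*(i) $Z_j\le0$ for $j\ne0$;*

*(ii) $|Z-Z^0|_1\le\eta$;*

*(iii) $\varphi[Z]\ge0$ everywhere, and $\varphi[Z]=0$ for $|\omega|\le\omega_0$.*

**Proof.** From $\sin^2\omega=\sigma-\sigma^2/4$ we get $\varphi[Z^0]=\tau(1+\tau)\sigma^2/4$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set

$$\psi=-\mathrm i\,\chi(\omega/\omega_0)\,\frac{\varphi[Z^0]}{2\sin\omega}.$$

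This function is smooth, odd and purely imaginary, so its Fourier coefficients are real. Moreover,

$$\varphi[Z^0+\psi]=\big(1-\chi(\omega/\omega_0)\big)\varphi[Z^0]. \tag{3.4}$$

Since $\sigma^2/\sin\omega$ has a triple zero at $0$, both $\psi$ and $\psi'''$ are $O(1)$. They are supported in $|\omega|\le2\omega_0$. Hence $\psi_j=O(\omega_0d_j)$, where $d_j=(3+|j|)^{-3}$.

The function $d=\sum_j d_j\zeta^j$ is real, and $|d|<1$. From $d_{j-1}\le\frac52d_j$ we obtain

$$\tfrac14d_j\le(dZ^0)_j\le\tfrac32d_j.$$

Also $\sum_id_id_{j-i}=O(d_j)$, because one of $|i|$ and $|j-i|$ is at least $|j|/2$. Now define

$$Z=(1-\sqrt{\omega_0}\,d)(Z^0+\psi).$$

Then $Z_j-Z_j^0=-\sqrt{\omega_0}\,(dZ^0)_j+O(\omega_0d_j)$. For small $\omega_0$ this lies in $[-2\sqrt{\omega_0}\,d_j,0]$ for all $j$, which gives (i) and (ii). The first factor of $Z$ is real and positive, so (3.4) gives (iii). $\square$

**Lemma 3.3** *Let $Z$ be as in Lemma 3.2, let $\mu=\sum_jZ_j$, and let $h\le1-\cos\omega_0$. Suppose that $\hat e^k,\hat r^k\in\mathbb R^m$ and $\hat f^k\in L$ satisfy (3.1) for all $k\in\mathbb Z$, and that $\hat e$ has finite support. Put $\hat g=\hat e-\hat r$ and $\hat\ell=\hat f-\hat r$. Then*

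$$S:=\sum_{k,j\in\mathbb Z}Z_{j-k}\langle\hat\ell^k,\hat g^j\rangle\ge\frac\mu2\big(\|\hat f^{+\infty}\|_\dagger^2-\|\hat f^{-\infty}\|_\dagger^2\big).$$

**Proof.** By (2.2), $F_1$ and $H$ have a common orthonormal eigenbasis. So it suffices to treat scalar sequences with $F_1=s$ and $H=t$. Either $s>\tau$, $t=0$ and $\hat f=0$, or else $s=\tau$ and $0<t\le h$.

Let $E=\sum_k\hat e^k\zeta^{-k}$. The corresponding transforms of $\hat r$ and $\hat g$ are $\frac{1+s}2(1-\zeta)E$ and $\frac12[1+\zeta+s(\zeta-1)]E$. Put

$$X=\tfrac12Z[1+\zeta+s(\zeta-1)],\qquad (X\hat e)^k=\sum_jX_j\hat e^{k+j}.$$

Then $S=\sum_k(\hat f^k-\hat r^k)(X\hat e)^k$, and

$$2\operatorname{Re}[(\bar\zeta-1)X]=\varphi[Z]+(s-\tau)\sigma\operatorname{Re}Z. \tag{3.5}$$

Parseval's identity gives

$$-\sum_k\hat r^k(X\hat e)^k=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1+s}4\big(\varphi[Z]+(s-\tau)\sigma\operatorname{Re}Z\big)|E|^2\,d\omega. \tag{3.6}$$

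This is nonnegative because $\operatorname{Re}Z\ge1-\eta$. The case $t=0$ follows.

Let $t>0$. Since $|X|_1<\infty$ and $\sum_jX_j=\mu$, we can write

$$X=\tfrac\mu2(1+\zeta)+(\zeta-1)Y$$

with an absolutely summable sequence $Y$. By (3.5), $\operatorname{Re}Y=\varphi[Z]/(2\sigma)$. Using $\hat f^k-\hat f^{k-1}=t\hat e^k$, we telescope the first part and sum the second by parts:

$$\sum_k\hat f^k(X\hat e)^k=\frac\mu{2t}\big((\hat f^{+\infty})^2-(\hat f^{-\infty})^2\big)-t\sum_k\hat e^k(Y\hat e)^k.$$

Together with (3.6), this shows that $S$ exceeds the claimed bound by

$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\varphi[Z]}{2\sigma}\Big(\frac{1+\tau}2\sigma-t\Big)|E|^2\,d\omega.$$

The integrand vanishes for $|\omega|\le\omega_0$. Elsewhere it is nonnegative, since $\sigma/2\ge1-\cos\omega_0\ge t$. $\square$

**Lemma 3.4** *There are absolute constants $h_*\in(0,1)$ and $c_0$ such that (3.3) holds whenever $0\le\tau<1$ and $h\le h_*$.*

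**Proof.** Take an integer $M\ge1$ and a number $\eta\in(0,\frac14]$, both to be fixed later, and take $Z$ from Lemma 3.2. Assume $h\le\min(1-\cos\omega_0,M^{-2})$. For $N\ge1$ put

$$R=\max_{0\le k\le N}R_k,\qquad \varepsilon=M^{-1}+M\eta+M\sqrt h.$$

We cut the trajectory off gradually after time $N$:

$$\hat e^k=\begin{cases}0,&k<0,\\ e^k,&0\le k\le N,\\ \max\big(0,1-\frac{k-N}M\big)e^N,&k>N.\end{cases}$$

Define $\hat r$ and $\hat f$ by (3.1) and $\hat f^0=f^0$. Then $\hat f^k=f^k$ for $0\le k\le N$, while $\hat g^k=g^k$ and $\hat\ell^k=\ell^k$ for $0\le k<N$. Furthermore,

$$\|\hat f^k\|_\dagger\le2R_0\quad(k<0),\qquad \|\hat f^k-f^N\|_\dagger\le M\sqrt h\,R\quad(k\ge N).$$

Hence $\hat f^k=O(\sqrt hR)$ and $\hat r^k,\hat g^k,\hat\ell^k=O(R)$ for all $k$. Also $\hat g^j=0$ unless $-1\le j<N+M$. Since $|\mu-1|\le\eta$, Lemma 3.3 gives

$$S\ge\tfrac12\|f^N\|_\dagger^2-O(R_0^2+\varepsilon R^2). \tag{3.7}$$

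We now bound $S$ from above in three parts.

(a) *The pairs with $0\le k,j<N$.* We use (3.2). The terms $Z_{j-k}\langle q^k,p^j\rangle$ vanish for $j=k$ and are nonpositive otherwise. Every row sum and column sum of $(Z_{j-k})_{0\le k,j<N}$ is at least $\mu\ge\frac34$. So these pairs contribute at most $-\frac34\sum_{k<N}\gamma_k$.

(b) *The other pairs, weighted by $Z-Z^0$.* For fixed $i=j-k$, at most $|i|+M+1$ of these pairs have $\hat g^j\ne0$. They contribute $O(M\eta R^2)$ in total.

(c) *The other pairs, weighted by $Z^0$.* Here $j\in\{k,k+1\}$.

The nonzero terms with $k<0$ involve only $\hat\ell^{-2},\hat\ell^{-1},\hat g^{-1}$ and $g^0$. Since $p^0=\max(0,y^0-w^0)$ and $y^*=\max(0,y^*-w^*)$, we have $\|g^0\|\le\|e^0-f^0\|$. So these terms contribute $O(R_0^2)$.

For $N\le k<N+M$,

$$\hat\ell^k=-\tfrac1MK^{-1}e^N+O(\sqrt hR),$$

$$(1+\tfrac\tau2)\hat g^k-\tfrac\tau2\hat g^{k+1}=\big(1-\tfrac{k-N}M\big)e^N+O(R/M).$$

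So the terms with $k\ge N$ contribute

$$-\tfrac12\langle e^N,K^{-1}e^N\rangle+O(\varepsilon R^2)\le-\tfrac14\|e^N\|^2+O(\varepsilon R^2).$$

Only the pair $(N-1,N)$ remains. With $r=r^{N-1}$ we have

$$\hat g^N=g^{N-1}-(K-I)r+O(R/M),\qquad \ell^{N-1}=-r+O(\sqrt hR).$$

As $K\succeq I$, it follows that

$$-\tfrac\tau2\langle\ell^{N-1},\hat g^N\rangle=\tfrac\tau2\gamma_{N-1}-\tfrac\tau2\langle r,(K-I)r\rangle+O(\varepsilon R^2)\le\tfrac12\gamma_{N-1}+O(\varepsilon R^2).$$

Comparing (a)–(c) with (3.7), we find an absolute constant $c_1\ge1$ such that

$$R_N^2+\sum_{k<N}\gamma_k\le c_1R_0^2+c_1\varepsilon\max_{0\le k\le N}R_k^2\qquad(N\ge1). \tag{3.8}$$

Choose $M$, then $\eta$, and then $h_*$, so that the assumptions on $h$ hold and $c_1\varepsilon\le\frac12$. Applying (3.8) at an index where the maximum is attained gives $\max_{k\le N}R_k^2\le2c_1R_0^2$. Then (3.8) gives the same bound for the sum. Letting $N\to\infty$ proves (3.3). $\square$

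Next, let $(\beta,\nu)$ be the partition of Lemma 2.1. Let $J$ be the linear map on $\mathbb R^m\times L$ obtained from (3.1) by putting $r_\beta=f_\beta$ and $r_\nu=e_\nu$. Near a strictly complementary solution, $J$ is the iteration itself. We use the condition

$$B_\beta=0\qquad\text{or}\qquad P_{\nu\beta}\ne0. \tag{3.9}$$

The block $P_{\nu\beta}$ vanishes exactly when $L$ is the direct sum of its projections onto the coordinates $\beta$ and $\nu$. So the second alternative is equivalent to $\operatorname{rank}B_\beta+\operatorname{rank}B_\nu>n$.

**Lemma 3.5** *Let $F_2$ be nonresonant, let $h<2$, and assume (3.9). Then $J$ has no eigenvalue of modulus one other than $\pm1$. Moreover, $-1$ is an eigenvalue if and only if $\tau=0$ and $\operatorname{rank}B_\beta<n$.*

**Proof.** Let $(e,f)$ be a complex eigenvector for $\zeta=\exp(\mathrm i\omega)\ne1$. By (3.1),

$$r=\frac{1-\zeta}2(I+F_1)e,\qquad f=\frac{1-\zeta}\sigma He.$$

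In particular $e\ne0$. With $W=I+F_1-\frac2\sigma H$, the vectors $\ell=f-r$ and $g=e-r$ are

$$\ell=\frac{\zeta-1}2We,\qquad g=\frac{\zeta-1}2\Big(F_1-\mathrm i\cot\frac\omega2\,I\Big)e.$$

Since $\ell_\beta=0$ and $g_\nu=0$, their Hermitian inner product vanishes. Both $W$ and $WF_1$ are real symmetric, so

$$\langle e,WF_1e\rangle=0,\qquad \cot\tfrac\omega2\,\langle e,We\rangle=0. \tag{3.10}$$

Suppose $\zeta\ne-1$. From (3.10) and $H(F_1-\tau I)=0$ we get

$$\langle e,(I+F_1)(F_1-\tau I)e\rangle=0.$$

By (2.2), $e$ lies in the complexification of $L$. Then $g$ is a nonzero multiple of $e$, so $e_\nu=0$. The equation $\ell_\beta=0$ becomes

$$H_{\beta\beta}e_\beta=\tfrac{1+\tau}2\,\sigma e_\beta.$$

If $B_\beta=0$, this forces $e=0$. Otherwise the real or imaginary part of $e$ contradicts nonresonance.

Suppose $\zeta=-1$. Then $W=I+F_1-H/2$ is positive definite and commutes with $F_1$, so (3.10) gives $F_1e=0$. Hence $\tau=0$ and, taking $e$ real, $e\in L$. Thus $\ell=-We$ is a nonzero vector of $L$ with $\ell_\beta=0$. Such a vector exists exactly when $\operatorname{rank}B_\beta<n$.

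Conversely, given $\tau=0$ and such an $\ell$, put $e=-W^{-1}\ell\in L$ and $f=He/2$. Then $f-e=\ell$, so $r=e$, and $J(e,f)=-(e,f)$. $\square$

We can now prove the convergence theorems.

**Theorem 3.1** *Let $B$ have full row rank and let (1.3) be solvable. In Method 2.1, let $0<\tau<1$, let $F_2$ be nonresonant, and let $h\le h_*$. If (3.9) holds, then the method is stably convergent, and it converges R-linearly from every initial vector. For the choice (2.3), condition (3.9) is also necessary for stable convergence.*

**Proof.** Necessity follows from Theorem 2.1, since (2.3) gives $K_{\nu\beta}=\theta P_{\nu\beta}$. Stability of every solution follows from Lemma 3.4.

To prove convergence, take $z^*$ strictly complementary. The bound on $\sum\gamma_k$ shows that $q_\beta^k$ and $p_\nu^k$ are absolutely summable. Since $r_\beta^k=f_\beta^k-q_\beta^k$ and $r_\nu^k=e_\nu^k-p_\nu^k$, the vectors $u^k=(e^k,f^k)$ satisfy

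$$u^k=J^ku^0+\sum_{j<k}J^{k-1-j}\xi^j,\qquad \sum_j\|\xi^j\|<\infty. \tag{3.11}$$

By (3.3), orbits starting close to $z^*$ remain in the region where the iteration equals $J$. Hence $J$ is power bounded. By Lemma 3.5 its only possible eigenvalue of modulus one is $1$, so $J^k$ converges. Dominated convergence in (3.11) shows that $z^k$ tends to some $\bar z$. This limit is a fixed point and therefore a solution.

It remains to prove the rate. The iteration is piecewise affine, so near $\bar z$ it has the form $\bar z+u\mapsto\bar z+\Phi(u)$, where $\Phi$ is continuous and positively homogeneous. By rescaling what has been proved, every orbit of $\Phi$ converges to a fixed point, and

$$\|\Phi^k(u)-v\|_*\le c\|u-v\|_*,\qquad c=\sqrt{c_0}, \tag{3.12}$$

for all $u$, all $k$ and all fixed points $v$.

The cone $\mathcal C=\{u:\Phi^k(u)\to0\}$ is invariant under $\Phi$. It is also closed. Indeed, let $u_i\in\mathcal C$ tend to $u$, and let $\Phi^k(u)\to v$. Given $\delta>0$, choose $k$ and then $i$ with $\|\Phi^k(u_i)-v\|_*<\delta$. Then (3.12) gives $\|v\|_*\le c\delta$. Hence $v=0$.

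Each unit vector of $\mathcal C$ has a neighborhood on which some iterate of $\Phi$ has norm below $1/(2c)$. By (3.12), all later iterates there have norm at most $\frac12$. Compactness yields one $k_0$ such that

$$\|\Phi^{k_0}(u)\|_*\le\tfrac12\|u\|_*\qquad(u\in\mathcal C).$$

From some index on, $z^k-\bar z$ is an orbit of $\Phi$ in $\mathcal C$. It therefore tends to zero R-linearly. $\square$

For $\tau=0$ the step size bound is explicit.

**Theorem 3.2** *Let $B$ have full row rank, let (1.3) be solvable, and assume (3.9). In Method 2.1, let $\tau=0$, let $F_2$ be nonresonant, and let $\|B^TF_2^{-1}B\|<2$. Then $\frac12(z^k+z^{k+1})$ converges to a solution for every initial vector. The method is stably convergent if and only if the dual solution $x^*$ is unique, and in that case it converges R-linearly.*

**Proof.** Lemma 3.1 again gives (3.11) and the power boundedness of $J$. By Lemma 3.5, $J^{2k}$ converges. So the even and odd iterates tend to points $z'$ and $z''$, which the iteration exchanges. Adding these two steps gives

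$$r'+r''=0,\qquad B(y'+y'')+2a=0.$$

Hence $y'+y''=p'+p''$ is nonnegative and vanishes on $\nu$, while $w'+w''=q'+q''$ is nonnegative and vanishes on $\beta$. Thus $\frac12(z'+z'')$ is a solution.

The dual optimal set is $\{x:w_\beta=0,\ w_\nu\ge0\}$, and it contains a point with $w_\nu>0$. So it is a single point exactly when $\operatorname{rank}B_\beta=n$. In that case the proof of Theorem 3.1 applies without change. Otherwise a small eigenvector of $J$ for $-1$ generates an orbit of period two. $\square$

We call $B$ *indecomposable* if $P$ is irreducible. This means that row operations cannot separate $By+a=0$ into two systems in disjoint nonempty sets of variables. It holds, for example, when $m>n$ and every $n$ columns of $B$ are independent.

**Theorem 3.3** *Let $B$ be indecomposable and of full row rank. Fix a splitting in Method 2.1 with $0<\tau<1$, $F_2$ nonresonant and $h\le h_*$. For every $(a,b)$ such that (1.3) is solvable, the following are equivalent:*

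*(i) the TMS method is stably convergent for some choice of $\Omega,F_1,F_2$, which may depend on $(a,b)$;*

*(ii) it is stably convergent, with an R-linear rate, for the fixed splitting;*

*(iii) the program (1.3) is not flat.*

*In particular, (ii) holds whenever $b^Ty$ is not constant on the feasible set.*

**Proof.** Such splittings exist by (2.3) and Lemma 2.2. Clearly (ii) implies (i), and Theorem 2.1(i) shows that (i) implies (iii). Assume (iii), so that $\nu\ne\emptyset$. Either $\beta=\emptyset$, or irreducibility gives $P_{\nu\beta}\ne0$. In both cases (3.9) holds, and Theorem 3.1 gives (ii). $\square$

## 4 Examples

The different cases already occur for $B=(1,1)$, where they can be checked by hand. Here $B$ is indecomposable. Every $F_2>0$ is nonresonant, because no nonzero vector of $L$ has a zero entry. We use $K=I+\theta P$, so that $\theta=0$ is the Arrow–Hurwicz method and $\theta=1$ corresponds to $\tau=0$.

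**Example 4.1** Let $a=-1$, $b=(1,2)^T$ and $F_2=2$, so that $h=1$. The unique solution is $x^*=1$, $y^*=(1,0)^T$. The characteristic polynomial of $J$ is

$$(\zeta-1)^2\Big(\zeta+\frac\theta2\Big)+\frac{1+\theta}2\zeta^2.$$

For $\theta=0$ it equals $\zeta(\zeta^2-\frac32\zeta+1)$, which has two roots on the unit circle. For $\theta=1$ it equals $\zeta^3-\frac12\zeta^2+\frac12$, and the spectral radius is about $0.872$. Theorem 3.2 shows that the convergence for $\theta=1$ is global.

**Example 4.2** Let $a=0$ and $b=(1,2)^T$. Then $y^*=0$, and every $x\le1$ is dual optimal. The eigenvalues of $J$ are $1$, $0$ and $-\theta$. For $\theta=1$ there are orbits of period two. For $0<\theta<1$ and $F_2\ge2/h_*$, Theorem 3.1 gives global convergence.

**Example 4.3** Let $a=-1$ and $b=(1,1)^T$. This program is flat, so no splitting is stably convergent. If $b$ is replaced by $(1,1+\delta)^T$ with any $\delta\ne0$, the splitting with $\theta=1$ and $F_2=2$ converges globally.

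## 5 Conclusion

The TMS method can converge even when both diagonal blocks of the MLCP are zero. For an indecomposable constraint matrix of full row rank, one splitting is stably and R-linearly convergent on every solvable linear program that is not flat, and no splitting is stably convergent on a flat one. When $a\ne0$, a nondiagonal $F_1$ is necessary for stable convergence.

We have not computed the absolute constant $h_*$, and the proof does not quantify the linear rate. Each step also applies $K$ and $F_2^{-1}$, so we make no claim of superiority in running time over extrapolated methods. Finding the best $h_*$, and choosing $F_1$ and $F_2$ for fast convergence, remain open.
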